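\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Zh}{Z_{\mathrm h}}
\newcommand{\Zt}{Z_{\mathrm t}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How many observations does the Laplace-MMD\\ normality test need to reject bounded data?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Laplace-MMD (L-MMD) test of Kellner and Celisse compares a sample in a Hilbert space with a known centered Gaussian distribution. Its Type-II error has been bounded for data of norm at most $M$. We study how large the sample must be before any such guarantee can hold.
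Let $\lambda=1/\cosh\theta<1$ be the largest eigenvalue of the null covariance. Up to a power of $M$, the smallest squared L-MMD between the null and a distribution on the ball of radius $M$ is $1/N(M)$, where
\[
\log N(M)=\tfrac12\,\theta\sinh\theta\;M^2+a\,\theta\,(2\sinh\theta)^{1/3}M^{2/3}
\]
and $-a$ is the first zero of the Airy function.
For $\lambda<1/2$ and $M\to\infty$, $N(M)$ is also the worst-case sample size of the test, to the same accuracy. Below it, the power against an explicit alternative tends to the level. From $N(M)^{1+\varepsilon}$ observations on, the exactly calibrated test has Type-II error zero. If the best test needs $n_{\rm opt}$ observations, L-MMD needs $n_{\rm opt}^{\theta\tanh\theta+o(1)}$, with $\theta\tanh\theta>1.14$.
\end{abstract}

\section{Introduction}

Kernel methods map observations $X_i$ to points $Y_i=k(X_i,\cdot)$ of a Hilbert space, where they are often modeled as Gaussian. Kellner and Celisse \cite{KC14} proposed the L-MMD test to check this model. Their analysis of its power assumes that the norm of the data is at most $M$, as happens with a bounded kernel. It applies once the sample size exceeds a multiple of $L^{-2}$, where $L$ is the L-MMD between the alternative and the null. They remark that a smaller $M$ moves the alternative away from the null, but do not quantify this effect.

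A bounded distribution always differs from a Gaussian one with nonzero covariance. The assumption of \cite{KC14} therefore defines a testing problem by itself, with no separation condition. The sample size that L-MMD needs for this problem is the limit of any guarantee made under that assumption alone.

Later work on kernel tests answers other questions. The Type-II bound in \cite{KC19} is again stated in terms of the distance to the null, and \cite{MN} gives limit distributions under fixed and local alternatives. Tests based on the Maximum Mean Discrepancy (MMD) are known to have suboptimal separation rates over smoothness classes \cite{BLY,HSL}. For bounded kernels on locally compact spaces, \cite{ZCYC} identifies the Type-II error exponent as a Kullback--Leibler divergence, assumed finite. That divergence is infinite for a bounded alternative. The closest results come from approximation theory \cite{PW,KOG} and are discussed in Section~\ref{sec.quad}.

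Our contribution is to compute the required sample size $n$ up to a power of $\log n$, in finite or infinite dimension, when the largest null eigenvalue $\lambda$ is below $1/2$. Section~\ref{sec.frame} recalls the test and the tools. Section~\ref{sec.dist} finds the distance from the null to the bounded distributions for every $\lambda<1$, and constructs a distribution that nearly attains it. Section~\ref{sec.theory} shows that, for $\lambda<1/2$, the worst-case Type-II error at level $\alpha$ falls from nearly $1-\alpha$ to zero around the corresponding sample size. It also compares L-MMD with the best test.

\section{Normality testing with bounded data}\label{sec.frame}

\subsection{Framework}

Let $\cH$ be a separable real Hilbert space with norm $|\cdot|$. We observe i.i.d.\ variables $Y_1,\dots,Y_n\in\cH$, $n\ge2$, with distribution $P$. The null hypothesis is $P=P_0=\cN(0,\Sigma)$. The operator $\Sigma$ is known and of trace class, with eigenvalues $\lambda=\lambda_1\ge\lambda_2\ge\cdots$ (completed by zeros if the rank is finite) and unit eigenvectors $u_1,u_2,\dots$. We assume $0<\lambda<1$. The alternatives form the set
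\[
\cP_M=\{P:\ P(|Y|\le M)=1\},\qquad M\ge2 .
\]
Throughout, $Z\sim P_0$, $V\sim\cN(0,1)$, and a prime on a random variable denotes an independent copy. Recall that $\E e^{t|Z|^2/2}<\infty$ for $t<1/\lambda$.

Given $d\ge1$, we split $y=(x,w)$ into its \emph{head} $x\in\mathrm{span}(u_1,\dots,u_d)\simeq\R^d$ and its \emph{tail} $w$ in the orthogonal complement. The two parts of $Z=(\Zh,\Zt)$ are independent. We write $A\lesssim B$ if $A\le M^CB$ for all $M\ge2$, where $C$ depends only on $\Sigma$ and $d$.

\subsection{The L-MMD test}

Let $\cF$ be the reproducing kernel Hilbert space of $e^{\ip{y}{y'}}$, with norm $\|\cdot\|$ and feature map $\phi$. One may identify $\phi(y)$ with $(y^{\otimes k}/\sqrt{k!})_{k\ge0}$, and $\phi(x,w)$ with $\phi(x)\otimes\phi(w)$. In particular $\|\phi(y)\|=e^{|y|^2/2}$. For a signed measure $\nu$ that integrates this function, put $\mu_\nu=\int\phi\,d\nu$, and let $\mu_0=\mu_{P_0}$. The L-MMD is $L(P)=\|\mu_P-\mu_0\|$, so that
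\begin{equation}\label{eq.dual}
|\E_Pf(Y)-\E f(Z)|\le\|f\|\,L(P),\qquad f\in\cF .
\end{equation}
The test statistic, denoted by $n\hat L^2$ in \cite{KC14}, is
\begin{equation}\label{eq.T}
\begin{aligned}
T_n&=\frac1{n-1}\sum_{i\ne j}\ip{\phi(Y_i)-\mu_0}{\phi(Y_j)-\mu_0}\\
&=\frac1{n-1}\sum_{i\ne j}e^{\ip{Y_i}{Y_j}}-2\sum_ie^{\ip{\Sigma Y_i}{Y_i}/2}+n\|\mu_0\|^2 .
\end{aligned}
\end{equation}
At level $\alpha\in(0,1)$ the exactly calibrated test rejects when $T_n>q_{\alpha,n}$, the $(1-\alpha)$-quantile of $T_n$ under $P_0$. In practice this quantile is estimated from $B$ simulated null copies of $T_n$.

\subsection{Gaussian quadrature}\label{sec.quad}

Polyanskiy and Wu \cite{PW} approximate the Laplace transform of $\cN(0,1)$ on the complex unit disk by that of a distribution on $[-M,M]$. They show that the best error is $e^{-\Theta(M^2\log M)}$, and that Gauss--Hermite quadrature attains it while truncation does not. Their distance differs from $L$, and the constant in the exponent is not determined.

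Karvonen, Oates and Girolami \cite[Theorem 2.5]{KOG} bound the error of a scaled Gauss--Hermite rule for the Gaussian kernel. Through the identity $e^{xy}=e^{x^2/2}e^{y^2/2}e^{-(x-y)^2/2}$, their bound gives, for $\cH=\R$, some $P\in\cP_M$ with
\begin{equation}\label{eq.KOG}
\log L(P)^{-2}\ge(1+o(1))\,\frac{\log(1/\lambda)}{2\lambda}\,M^2 .
\end{equation}
We also use quadrature, but with another scaling and in radial form.

The following facts are classical \cite{Sz}, \cite[Chapter 18]{DLMF}. Let $h_k$ be the Hermite polynomials, orthonormal for $\cN(0,1)$. They satisfy $h_k''=vh_k'-kh_k$ and
\begin{equation}\label{eq.cramer}
h_k(v)^2\le e^{v^2/2}.
\end{equation}
If $h_m(\zeta)=0$, the Christoffel--Darboux formula reads
\begin{equation}\label{eq.CD}
\sum_{k<m}h_k(\zeta)h_k(v)=h_m'(\zeta)\frac{h_m(v)}{v-\zeta},\qquad\sum_{k<m}h_k(\zeta)^2=h_m'(\zeta)^2,
\end{equation}
and $\zeta$ has weight $h_m'(\zeta)^{-2}$ in the $m$-point Gauss--Hermite rule.

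For even $m\ge2$, let $Q_{m,d}$ be the rotation-invariant probability on $\R^d$ under which $|v|^2/2$ follows the $(m/2)$-point Gauss rule of the Gamma$(d/2)$ distribution. Averaging over spheres shows that $Q_{m,d}$ and $\cN(0,I_d)$ agree on polynomials of degree less than $2m$. In particular $Q_{m,1}$ is the $m$-point Gauss--Hermite rule. Let $\zeta_{m,d}$ be the radius of the support of $Q_{m,d}$.

An $(m/2)$-point Gauss rule underestimates the integral of a function whose $m$-th derivative is nonnegative. Hence
\begin{equation}\label{eq.markov}
\int e^{t|v|^2/2}\,dQ_{m,d}\le(1-t)^{-d/2},\qquad t<1 .
\end{equation}
The choice $1-t=1/(1+\zeta_{m,d}^2)$ gives
\begin{equation}\label{eq.markov2}
\int e^{|v|^2/2}\,dQ_{m,d}\le\sqrt e\,(1+\zeta_{m,d}^2)^{d/2}.
\end{equation}

Finally, let $-a=-2.338\ldots$ be the first zero of the Airy function. For fixed $b>-1$, the largest zero of the Laguerre polynomial of degree $j$ and parameter $b$ is $z-2^{2/3}az^{1/3}+O(z^{-1/3})$, where $z=4j+2b+2$ \cite[\S18.16(iv)]{DLMF}. With $j=m/2$ and $b=d/2-1$ this zero is $\zeta_{m,d}^2/2$. For fixed $d$, therefore,
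\begin{equation}\label{eq.zero}
\zeta_{m,d}^2=4m-4am^{1/3}+O(1).
\end{equation}

\section{Distance from the null to bounded alternatives}\label{sec.dist}

\subsection{Goal}

Define $\theta>0$ by $\cosh\theta=1/\lambda$, and set $s=\sinh\theta$ and $\omega=e^{-\theta}$. Then $s+\omega=1/\lambda$ and $2s=(1-\omega^2)/\omega$. For $\rho\ge0$ let
\begin{equation}\label{eq.N}
N(\rho)=\exp\Big(\tfrac12\theta s\rho^2+a\theta(2s\rho^2)^{1/3}\Big),\qquad N=N(M).
\end{equation}

\begin{theorem}[Smallest L-MMD]\label{th.dist}
Assume $0<\lambda<1$. There is a constant $C$, depending only on $\Sigma$, such that for every $M\ge2$,
\[
\frac{M^{-C}}{N(M)}\le\inf_{P\in\cP_M}L(P)^2\le\frac{M^C}{N(M)} .
\]
\end{theorem}

The dimension and the other eigenvalues thus affect only the power of $M$. The leading constant $\theta s/2$ is strictly larger than that of \eqref{eq.KOG}, because $\theta\tanh\theta>\log\cosh\theta$. The two inequalities are Propositions~\ref{prop.low} and~\ref{prop.up} below.

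\subsection{An expansion adapted to the null}

Put
\[
e_k(x)=(1-\omega^2)^{1/4}\,\omega^{k/2}\,h_k(\sqrt{2s}\,x)\,e^{\omega x^2/2},\qquad x\in\R .
\]
Mehler's formula
\[
\sum_{k\ge0}\omega^kh_k(u)h_k(v)=(1-\omega^2)^{-1/2}\exp\frac{2\omega uv-\omega^2(u^2+v^2)}{2(1-\omega^2)}
\]
gives $\sum_ke_k(x)e_k(x')=e^{xx'}$. Such expansions, with a free scale parameter, are familiar for the Gaussian kernel \cite{FM,KS}. For a signed measure $\nu$ on $\R^d$ and multi-indices $\mathbf k$, we obtain
\begin{equation}\label{eq.parseval}
\|\mu_\nu\|^2=\sum_{\mathbf k}\Big(\int e_{\mathbf k}\,d\nu\Big)^2=\sum_{\mathbf k}\frac1{\mathbf k!}\Big(\int x^{\mathbf k}\,d\nu\Big)^2,\qquad e_{\mathbf k}(x)=\prod_ie_{k_i}(x_i).
\end{equation}
Our value of $\omega$ is chosen so that
\begin{equation}\label{eq.tilt}
e^{\omega|x|^2/2}\,\cN(0,\lambda I_d)(dx)=(\lambda s)^{-d/2}\,\cN(0,s^{-1}I_d)(dx).
\end{equation}

\begin{lemma}\label{lem.norm}
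Let $p$ be a polynomial of degree at most $D$ and let $|u|=1$. The function $f_{p,u}(y)=e^{\omega\ip yu^2/2}\,p(\sqrt s\ip yu)$ belongs to $\cF$, and
\[
\|f_{p,u}\|^2\le\frac{\omega^{-D}}{\sqrt{\pi(1-\omega^2)}}\int_\R p(v)^2e^{-v^2}dv .
\]
\end{lemma}

\begin{proof}
Write $p(v)=\sum_{k\le D}c_kh_k(\sqrt2v)$, so that $\sum c_k^2=\pi^{-1/2}\int p^2e^{-v^2}dv$. Then $f_{p,u}(y)=\sum b_ke_k(\ip yu)$ with $b_k=(1-\omega^2)^{-1/4}\omega^{-k/2}c_k$. The map $y\mapsto(e_k(\ip yu))_k\otimes\phi(y-\ip yu u)$ is a feature map for $e^{\ip y{y'}}$, and $f_{p,u}$ is its inner product with $(b_k)_k\otimes\phi(0)$. Hence $\|f_{p,u}\|^2\le\sum b_k^2$.
\end{proof}

The function $N$ comes from \eqref{eq.zero}. Consecutive values of $\zeta_{m,d}^2$ differ by $O(1)$. If $\zeta_{m,d}^2=s\rho^2+O(1)$, inverting \eqref{eq.zero} gives
\begin{equation}\label{eq.mN}
m=\frac{s\rho^2}4+a\Big(\frac{s\rho^2}4\Big)^{1/3}+O(1),\qquad\text{so that}\quad\omega^{-2m}=e^{O(1)}N(\rho).
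\end{equation}

\subsection{Lower bound}

The polynomial used here is of Chebyshev--Markov type. Similar ones bound the covering radius of designs \cite{FL}.

\begin{proposition}\label{prop.low}
There is $f\in\cF$, depending on $y$ only through $\ip y{u_1}$, such that $f(y)\le0$ for $|y|\le M$, $\E f(Z)\gtrsim1$ and $\|f\|^2\lesssim N$. Consequently $NL(P)^2\gtrsim1$ for every $P\in\cP_M$.
\end{proposition}

\begin{proof}
Let $R=\sqrt sM$. Take the least even $m$ for which $\zeta=\zeta_{m,1}$ satisfies $\zeta^2\ge R^2+1$, and set
\[
g(v)=\frac{h_m(v)}{v-\zeta},\qquad p(v)=(v-R)g(v)^2,\qquad f=f_{p,u_1}.
\]
Then $f\le0$ on the ball. By \eqref{eq.CD}, $\E g(V)^2=1$. Also $\E(V-\zeta)g(V)^2=\E h_m(V)g(V)=0$, because $g$ has degree $m-1$. So \eqref{eq.tilt} gives
\[
\E f(Z)=(\lambda s)^{-1/2}\,\E p(V)=(\lambda s)^{-1/2}(\zeta-R)\ge\frac{(\lambda s)^{-1/2}}{2\zeta}\gtrsim1 .
\]
By the Cauchy--Schwarz inequality and \eqref{eq.cramer}, $g^2\le\sum_{k<m}h_k^2\le me^{v^2/2}$. Since $(v-R)g=h_m+(\zeta-R)g$,
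\[
\int p^2e^{-v^2}dv\le m\int(v-R)^2g^2e^{-v^2/2}dv=\sqrt{2\pi}\,m\big(1+(\zeta-R)^2\big)\lesssim1 .
\]
Lemma~\ref{lem.norm} and \eqref{eq.mN} yield $\|f\|^2\lesssim N$. The last claim follows from \eqref{eq.dual}.
\end{proof}

\subsection{A nearly closest bounded distribution}

\begin{proposition}\label{prop.up}
There are distributions $P_M\in\cP_M$ with $NL(P_M)^2\lesssim1$. They converge weakly to $P_0$ as $M\to\infty$, and $\sup_M\E_{P_M}e^{t|Y|^2/2}<\infty$ for every $0<t<1/\lambda$.
\end{proposition}

\begin{proof}
Put $c_1=\theta s/2+a\theta(2s)^{1/3}$. By \eqref{eq.N},
\begin{equation}\label{eq.ratio}
N(M)/N(\rho)\le e^{c_1(1+M^2-\rho^2)},\qquad0\le\rho\le M .
\end{equation}
Fix $d$ such that $(1+c_1)\lambda_{d+1}<1$.

\begin{enumerate}
\item \textbf{Approximate an isotropic Gaussian.}
Let $G=\cN(0,\lambda I_d)$ and $0\le\rho\le M$. Take the largest even $m$ with $\zeta_{m,d}^2\le s\rho^2$, and define a measure $\nu$ on the ball of radius $\rho$ by
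\[
\int f\,d\nu=(\lambda s)^{-d/2}\int f(v/\sqrt s)\,e^{-\omega|v|^2/(2s)}\,Q_{m,d}(dv).
\]
If there is no such $m$, take $\nu=0$. In that case $\rho$ is bounded and \eqref{eq.numgf}, \eqref{eq.nuerr} below are trivial. From \eqref{eq.markov} and $s+\omega=1/\lambda$,
\begin{equation}\label{eq.numgf}
\int e^{t|x|^2/2}d\nu\le(1-\lambda t)^{-d/2},\qquad t<1/\lambda .
\end{equation}
By \eqref{eq.tilt}, $\int e_{\mathbf k}\,d(\nu-G)$ is a fixed constant times
\[
\omega^{|\mathbf k|/2}\int\prod_ih_{k_i}(\sqrt2v_i)\;\big(Q_{m,d}-\cN(0,I_d)\big)(dv),\qquad|\mathbf k|=\sum_ik_i .
\]
The integral vanishes for $|\mathbf k|<2m$, and its absolute value is $\lesssim1$ uniformly in $\mathbf k$. For the $Q_{m,d}$ part this follows from \eqref{eq.cramer} and \eqref{eq.markov2}. For the Gaussian part, the generating function of the $h_k$ gives $\E h_k(\sqrt2V)=\E V^k/\sqrt{k!}\in[0,1]$. So \eqref{eq.parseval} and \eqref{eq.mN} yield
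\begin{equation}\label{eq.nuerr}
\|\mu_\nu-\mu_G\|^2\lesssim\sum_{|\mathbf k|\ge2m}\omega^{|\mathbf k|}\lesssim1/N(\rho).
\end{equation}
By \eqref{eq.numgf}, $\nu$ has mass at most one. The missing mass is $\ip{\mu_G-\mu_\nu}{\phi(0)}\le\|\mu_G-\mu_\nu\|$. Placing it at the origin gives a probability $\tilde\nu$ and at most doubles the distance to $G$.

\item \textbf{Contract to the covariance of the head.}
Let $\pi_\rho$ be the image of $\tilde\nu$ under $\mathrm{diag}(\sqrt{\lambda_i/\lambda})_{i\le d}$. This map sends the ball into itself, and sends $G$ to the distribution of $\Zh$. It does not increase any term of the last sum in \eqref{eq.parseval}. Therefore
\[
\|\mu_{\pi_\rho}-\E\phi(\Zh)\|^2\lesssim1/N(\rho).
\]

\item \textbf{Adapt the radius to the tail.}
Draw $\Zt$. If $|\Zt|\le M$, draw $X$ from $\pi_\rho$ with $\rho^2=M^2-|\Zt|^2$, and set $Y=(X,\Zt)$. Otherwise set $Y=0$. Let $P_M$ be the distribution of $Y$. We claim that
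\[
\big\|\E[\phi(Y)\mid\Zt]-\E\phi(\Zh)\otimes\phi(\Zt)\big\|\lesssim N^{-1/2}e^{(1+c_1)|\Zt|^2/2}.
\]
If $|\Zt|\le M$, this follows from Step 2 and \eqref{eq.ratio}. Otherwise the left side is $O(e^{|\Zt|^2/2})$, and \eqref{eq.ratio} with $\rho=0$ gives $N\le e^{c_1(1+|\Zt|^2)}$. The right side is integrable by the choice of $d$, so $L(P_M)\lesssim N^{-1/2}$.
\end{enumerate}

The exponential moment bound follows from \eqref{eq.numgf} and $\E e^{t|\Zt|^2/2}<\infty$. By the method of moments, $Q_{m,d}$ converges weakly to $\cN(0,I_d)$. By \eqref{eq.tilt}, $\pi_\rho$ then converges weakly to the distribution of $\Zh$ as $\rho\to\infty$. Conditioning on $\Zt$ and using dominated convergence shows that $P_M\to P_0$ weakly.
\end{proof}

\section{Theoretical limits of the test}\label{sec.theory}

\subsection{Type-II error}

We now assume $\lambda<1/2$. This is exactly the range in which $\E e^{2\ip Z{Z'}}<\infty$, the hypothesis of the weighted chi-square limit theorem used in \cite{KC14}. Rescaling the data brings any $\Sigma$ into this range. The worst-case Type-II error is
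\[
\beta_n(M)=\sup_{P\in\cP_M}\Prb_P(T_n\le q_{\alpha,n}).
\]
The next theorem is proved in Appendix~\ref{app}.

\begin{theorem}[Type-II error]\label{th.main}
Assume $0<\lambda<1/2$ and $0<\alpha<1$. There is a constant $C$, depending only on $\Sigma$ and $\alpha$, with the following properties.
\begin{enumerate}
\item[(i)] The distributions $P_M$ of Proposition~\ref{prop.up} satisfy
\[
\lim_{M\to\infty}\ \sup_{2\le n\le M^{-C}N(M)}\ \sup_{q\in\R}\ \big|\Prb_{P_M}(T_n\le q)-\Prb_{P_0}(T_n\le q)\big|=0 .
\]
In particular $\beta_n(M)\ge1-\alpha-o(1)$, uniformly for $n\le M^{-C}N(M)$.
\item[(ii)] For all $n\ge2$ and $M\ge2$, $\ \beta_n(M)\le M^CN(M)/n$.
\item[(iii)] Let $\varepsilon>0$. If $M\ge M_0(\Sigma,\alpha,\varepsilon)$ and $n\ge N(M)^{1+\varepsilon}$, then $T_n>q_{\alpha,n}$ for every choice of $n$ points in the ball of radius $M$. Hence $\beta_n(M)=0$. If $\Sigma$ has finite rank, this holds for all $M\ge2$ and $n\ge M^CN(M)$.
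\end{enumerate}
\end{theorem}

This result compares with \cite[Theorem 4.2]{KC14} as follows.
\begin{itemize}
\item By (i), no sharper analysis can give a nontrivial guarantee over $\cP_M$ for $n\le M^{-C}N$. A different calibration cannot help either, since (i) covers every critical value independent of the data, including the Monte-Carlo one.
\item The bound of \cite{KC14} requires $n>(q_{\alpha,n}+m_P^{(2)})L^{-2}$, where $m_P^{(2)}=\E_Pe^{|Y|^2}-\|\mu_P\|^2$. This variance is close to $e^{M^2}$ for data on the sphere of radius $M$ with small $L$. By (ii), the factor $e^{M^2}$ is absent from the true worst-case sample size. Part (ii) also holds for the Monte-Carlo critical value, with $C$ depending on $B$.
\item By (iii), the exponential decrease of the error can be replaced by its vanishing, without any independence assumption on the data. This part concerns the exact quantile.
\end{itemize}

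\subsection{Comparison with the best test}

Fix $0<\beta<1-\alpha$. Let $n_{\rm L}(M)$ be the least $n$ with $\beta_n(M)\le\beta$. Let $n_{\rm opt}(M)$ be the least $n$ for which some test of level $\alpha$ has Type-II error at most $\beta$ on all of $\cP_M$.

\begin{corollary}\label{cor}
Assume $0<\lambda<1/2$. As $M\to\infty$, $\log n_{\rm L}(M)=\log N(M)+O(\log M)$ and
\[
n_{\rm L}(M)=n_{\rm opt}(M)^{\kappa(\lambda)+o(1)},\qquad\kappa(\lambda)=\theta\tanh\theta=\sqrt{1-\lambda^2}\;\mathrm{arccosh}(1/\lambda).
\]
\end{corollary}

\begin{proof}
The first claim follows from parts (i) and (ii). Let $p_M=\Prb(|Z|>M)$. Then $\log p_M\sim-M^2/(2\lambda)$, by the tail of $\ip Z{u_1}$ and the finiteness of $\E e^{t|Z|^2/2}$ for $t<1/\lambda$.

Against $P_0$ conditioned on the ball, a test of level $\alpha$ has power at most $\alpha(1-p_M)^{-n}$. Conversely, consider the test that rejects when $\max_i|Y_i|$ is at most its null $\alpha$-quantile. It makes no Type-II error on $\cP_M$ once $(1-p_M)^n<\alpha$. Hence $n_{\rm opt}$ is of order $1/p_M$, and $\log n_{\rm L}/\log n_{\rm opt}\to\lambda\theta s=\theta\tanh\theta$.
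\end{proof}

The competing test in this proof does not need to know $M$. The exponent $\kappa$ decreases with $\lambda$ and takes the following rounded values.
\[
\begin{array}{c|cccc}
\lambda&\uparrow1/2&1/4&1/10&1/100\\\hline
\kappa(\lambda)&1.14&2.00&2.98&5.30
\end{array}
\]
To meet the eigenvalue condition, \cite{KC14} multiplies the data by $\sqrt\gamma$ for some $\gamma>0$. This leaves the testing problem and $n_{\rm opt}$ unchanged. However, for $\gamma\lambda<1/2$ it turns the exponent of L-MMD into $\kappa(\gamma\lambda)$, which tends to infinity as $\gamma\to0$.

\section{Conclusion}

Up to a power of $M$, the single function $N(M)$ gives both the smallest L-MMD of a bounded alternative, for $\lambda<1$, and the worst-case sample size of the test, for $\lambda<1/2$. It depends on the null only through its largest eigenvalue. This agrees with the mild effect of dimension reported in \cite{KC14}, although the resulting sample size is polynomially larger than necessary.

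Our worst case ranges over all bounded distributions, and those produced by one fixed kernel may be easier to reject. The parameters of the null are assumed known. Theorem~\ref{th.main} does not cover $1/2\le\lambda<1$, which includes the value $\lambda=1/2$ used in simulations of \cite{KC14}. We also leave open whether $N^{1+\varepsilon}$ in part (iii) can be replaced by $M^CN$ when $\Sigma$ has infinite rank.

\appendix
\section{Proof of Theorem \ref{th.main}}\label{app}

\subsection{Main proof}

Let $\Delta=\mu_P-\mu_0$, $L=\|\Delta\|$ and $\xi_i=\phi(Y_i)-\mu_P$. As in \cite{KC14}, we use the Hoeffding decomposition
\begin{equation}\label{eq.hoef}
T_n=nL^2+2\sum_i\ip{\xi_i}\Delta+\frac2{n-1}\sum_{i<j}\ip{\xi_i}{\xi_j}.
\end{equation}
Its random terms are centered and uncorrelated. By Lemma~\ref{lem.null}, $\bar q=\sup_n|q_{\alpha,n}|$ is finite.

\begin{enumerate}
\item \textbf{Couple $P_M$ with the null (part (i)).}

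Fix a sequence $M\to\infty$. By Proposition~\ref{prop.up} and Skorokhod's theorem, there are $Y^M\sim P_M$ and $Z\sim P_0$ with $Y^M\to Z$ almost surely. The moment bound with $2<t<1/\lambda$ makes the variables $\|\phi(Y^M)\|^2=e^{|Y^M|^2}$ uniformly integrable. Since $\phi$ is continuous,
\[
\eta_M^2:=\E\|\phi(Y^M)-\phi(Z)\|^2\to0 .
\]
Take independent copies $(Y_i,Z_i)$ of this pair. Let $\xi_i^0=\phi(Z_i)-\mu_0$, and let $T_n^0$ be the statistic computed from the $Z_i$. For $i<j$, the variables
\[
\ip{\xi_i}{\xi_j}-\ip{\xi_i^0}{\xi_j^0}=\ip{\xi_i-\xi_i^0}{\xi_j}+\ip{\xi_i^0}{\xi_j-\xi_j^0}
\]
are centered and uncorrelated, with second moment $O(\eta_M^2)$. By \eqref{eq.hoef}, uniformly in $n$,
\[
\big(\E(T_n-T_n^0)^2\big)^{1/2}\le nL^2+O\big(\sqrt n\,L+\eta_M\big).
\]
As $NL^2\lesssim1$, the right side tends to zero uniformly over $n\le M^{-C}N$ if $C$ is large. Moreover, for every $q\in\R$ and $\tau>0$,
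\[
|\Prb(T_n\le q)-\Prb(T_n^0\le q)|\le\Prb(|T_n-T_n^0|>\tau)+\Prb(|T_n^0-q|\le\tau).
\]
Let $M\to\infty$, and then $\tau\to0$ using Lemma~\ref{lem.null}. This proves (i).

\item \textbf{Bound the variance by the signal (part (ii)).}

Let $P\in\cP_M$ and $S^2=\E_Pe^{2\ip Y{Y'}}$. Jensen's inequality gives $S\ge1$. The covariance operator of $\phi(Y)$ lies between $0$ and $\E[\phi(Y)\otimes\phi(Y)]$, whose Hilbert--Schmidt norm is $S$. So \eqref{eq.hoef} gives
\[
\E T_n=nL^2,\qquad\mathrm{Var}\,T_n\le4nL^2S+4S^2 .
\]
By Lemma~\ref{lem.second}, $S\le S^2\lesssim NL^2$. Hence $u:=S/(nL^2)\lesssim N/n$.

The claim is trivial unless $n\ge M^CN$. In that case, for $C$ large, we have $u\le1$ and, by Proposition~\ref{prop.low}, $nL^2\ge2\bar q$. Chebyshev's inequality then yields
\[
\Prb_P(T_n\le q_{\alpha,n})\le\Prb_P(T_n\le nL^2/2)\le16(u+u^2)\lesssim N/n .
\]
This proves (ii). The Monte-Carlo critical value is one of $B$ null copies of $T_n$, and these are bounded in $L^2$ by \eqref{eq.hoef}. It therefore exceeds $nL^2/2$ with probability $O(B/(nL^2))\lesssim BN/n$, which gives the extension stated after the theorem.

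\item \textbf{Bound the statistic for every sample (part (iii)).}

The statistic is a squared norm with its diagonal terms removed, and these can be as large as $e^{M^2}$. As in linear programming bounds for energy \cite{Yu}, we first minorize the kernel by a positive definite kernel with a smaller diagonal.

Fix integers $d,J\ge1$ and points $y_i=(x_i,w_i)$ in the ball. Let $\Pi$ be the orthogonal projection of $\cF$ onto the functions of degree less than $2J$ in the tail variable. The kernel associated with $I-\Pi$ is
\[
r(y,y')=e^{\ip x{x'}}\Big(e^{\ip w{w'}}-\sum_{k<2J}\frac{\ip w{w'}^k}{k!}\Big).
\]
It is pointwise nonnegative by Taylor's formula, since $2J$ is even. For $|y|\le M$,
\[
\E\,r(y,Z)=e^{\ip{\Sigma x}x/2}\sum_{j\ge J}\frac{(\ip{\Sigma w}w/2)^j}{j!}\le e^{M^2}\Big(\frac{e\lambda_{d+1}M^2}{2J}\Big)^J=:r_J .
\]
Split each inner product in \eqref{eq.T} according to $\Pi$ and $I-\Pi$. The second part equals
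\[
\frac1{n-1}\sum_{i\ne j}r(y_i,y_j)-2\sum_i\E\,r(y_i,Z)+n\,\E\,r(Z,Z')\ge-2nr_J .
\]
With $\ell=\|\Pi(n^{-1}\sum_i\phi(y_i)-\mu_0)\|$, it follows that
\begin{equation}\label{eq.det}
T_n\ge n\ell^2-\frac2n\sum_i\|\Pi(\phi(y_i)-\mu_0)\|^2-2nr_J .
\end{equation}
Each term of the sum is at most $2D_Je^{|x_i|^2}+2\|\mu_0\|^2$, where $D_J=\sum_{k<2J}M^{2k}/k!$.

If $f\in\cF$ depends only on the head, then $\Pi f=f$, and so
\[
\Big|\frac1n\sum_if(y_i)-\E f(Z)\Big|\le\|f\|\,\ell .
\]
The function of Proposition~\ref{prop.low} thus gives $N\ell^2\gtrsim1$. Since $\lambda<1/2$, the function $F_M$ of Lemma~\ref{lem.major} gives
\[
\frac1n\sum_ie^{|x_i|^2}\le\frac1n\sum_iF_M(x_i)\lesssim1+\sqrt N\,\ell\lesssim N\ell^2 .
\]
By \eqref{eq.det} there is therefore $C_1=C_1(\Sigma,d)$ such that $\ell^2\ge M^{-C_1}/N$ and $T_n\ge\ell^2(n-M^{C_1}D_JN)-2nr_J$. In particular
\begin{equation}\label{eq.final}
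T_n\ge\frac n{4M^{C_1}N}\qquad\text{if}\quad n\ge2M^{C_1}D_JN\quad\text{and}\quad r_J\le\frac1{8M^{C_1}N}.
\end{equation}

If $\Sigma$ has finite rank, let $d$ be that rank and take $J=1$. Then $r_J=0$ and $D_J=1+M^2$. So \eqref{eq.final} gives $T_n>\bar q$ for $n\ge M^CN$, with $C$ large.

In general, take $J=\lceil\eta M^2\rceil$ with $0<\eta<1$. Then $D_J\le\eta^{-2J}e^{\eta M^2}$. Fix $\eta$ so small that $D_J\le N^{\varepsilon/2}$ for large $M$. Next fix $d$ so large that $(e\lambda_{d+1}/(2\eta))^\eta\le e^{-1-\theta s}$. This gives $r_J\le e^{-\theta sM^2}=N^{-2+o(1)}$. For large $M$ and $n\ge N^{1+\varepsilon}$, both conditions in \eqref{eq.final} hold and $T_n>\bar q$. This proves (iii). \qed
\end{enumerate}

\subsection{Auxiliary results}

\begin{lemma}\label{lem.null}
If $\lambda<1/2$, the null distributions of $T_n$, $n\ge2$, are tight, and their distribution functions are uniformly equicontinuous.
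\end{lemma}

\begin{proof}
Here $\E\|\phi(Z)\|^2<\infty$, so $T_n/n$ is a degenerate U-statistic with a square integrable kernel. By \cite[\S5.5.2]{Se}, $T_n$ converges weakly to $\sum_k\gamma_k(V_k^2-1)$, where the $V_k$ are i.i.d.\ $\cN(0,1)$ and the $\gamma_k$ are the eigenvalues of the covariance of $\phi(Z)$. These are not all zero, so the limit has no atom.

Each $T_n$ has no atom either. Indeed, fix all coordinates of the sample except $\ip{Y_1}{u_1}$. By \eqref{eq.T}, $T_n$ is an analytic function of this coordinate and tends to $-\infty$ at infinity. Its level sets are therefore finite.

By P\'olya's theorem the distribution functions converge uniformly. Each is uniformly continuous, and the claim follows.
\end{proof}

The next proof uses Sonin's device of a monotone energy for a second-order differential equation (see \cite[Chapter VII]{Sz}).

\begin{lemma}\label{lem.major}
Fix $d$. For $0\le\rho\le M$ there is a nonnegative $F_\rho\in\cF$, depending only on the head, such that
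\[
F_\rho(x)\ge e^{|x|^2/(2\lambda)}\ \text{ for }|x|\le\rho,\qquad\E F_\rho(\Zh)\lesssim1,\qquad\|F_\rho\|^2\lesssim N(\rho).
\]
\end{lemma}

\begin{proof}
Take the least even $m\ge2$ with $\zeta=\zeta_{m,1}\ge\sqrt s\rho$, and set
\[
p=(h_m')^2-vh_mh_m'+(m+\tfrac12)h_m^2,\qquad\cE(v)=p(v)e^{-v^2/2}.
\]
The Hermite equation gives $\cE'(v)=-\frac v2h_m(v)^2e^{-v^2/2}$. Thus $\cE$ is even and decreases to zero on $[0,\infty)$. By \eqref{eq.cramer} and an integration by parts,
\[
\cE(0)=(m+\tfrac12)h_m(0)^2\le m+\tfrac12,\qquad\int\cE=\tfrac12\int v^2h_m^2e^{-v^2/2}dv=\sqrt{2\pi}\,(m+\tfrac12).
\]
Since $Q_{m,1}(\{\zeta\})=h_m'(\zeta)^{-2}$, inequality \eqref{eq.markov2} gives
\[
1/\cE(\zeta)=Q_{m,1}(\{\zeta\})\,e^{\zeta^2/2}\lesssim1 .
\]
Define
\[
\psi(t)=\frac{e^{\omega t^2/2}\,p(\sqrt st)}{\cE(\zeta)}=e^{t^2/(2\lambda)}\,\frac{\cE(\sqrt st)}{\cE(\zeta)} .
\]
Then $\psi\ge0$, and $\psi(t)\ge e^{t^2/(2\lambda)}$ for $|t|\le\rho$. The degree of $p$ is at most $2m$, and $\int p^2e^{-v^2}dv\le\cE(0)\int\cE\lesssim1$. So Lemma~\ref{lem.norm} and \eqref{eq.mN} give $\|\psi(\ip\cdot u)\|^2\lesssim N(\rho)$ for every unit vector $u$.

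The variable $\ip Zu$ has variance $\sigma^2\le\lambda$. If $\sigma^2\le\lambda/2$, then $\E\psi(\ip Zu)\le\sqrt2\,\cE(0)/\cE(\zeta)$. Otherwise its density is at most $(\pi\lambda)^{-1/2}e^{-t^2/(2\lambda)}$, and $\E\psi(\ip Zu)\le(\pi\lambda s)^{-1/2}\cE(\zeta)^{-1}\int\cE$. In both cases the expectation is $\lesssim1$.

Let $\mathcal U$ be a $1/M$-net of the unit sphere of $\R^d$ with at most $(1+2M)^d$ points. For $|x|\le\rho$, some $u\in\mathcal U$ satisfies $\ip xu^2\ge|x|^2-1$. Hence $F_\rho(x)=e^{1/(2\lambda)}\sum_{u\in\mathcal U}\psi(\ip xu)$ has the three properties.
\end{proof}

\begin{lemma}\label{lem.second}
If $\lambda<1/2$, then $\E_Pe^{2\ip Y{Y'}}\lesssim NL(P)^2$ for every $P\in\cP_M$.
\end{lemma}

\begin{proof}
Fix $d$ with $e^2\lambda_{d+1}<1$. Write $Y=(X,W)$ and $L=L(P)$. We have
\[
\sum_ke^{2k}\,\frac{\|\E\Zt^{\otimes k}\|^2}{k!}=\E\exp\big(e^2\ip{\Zt}{\Zt'}\big)=\prod_{i>d}(1-e^4\lambda_i^2)^{-1/2}<\infty,
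\]
so $\|\E\Zt^{\otimes k}\|/\sqrt{k!}=O(e^{-k})$.

For integers $0\le i\le M^2$, let $G_i=F_{\sqrt{M^2-i}}$ be given by Lemma~\ref{lem.major}. Since $\lambda<1/2$, we have $\theta s/2>\frac{\sqrt3}2\log(2+\sqrt3)>1$. By \eqref{eq.N} this implies $\|G_i\|^2\lesssim Ne^{-i}$. Consider the tensors
\[
A_{i,k}=\E_P\big[G_i(X)\,W^{\otimes k}\big]/\sqrt{k!}\,.
\]
For a tensor $U$ of norm one, the function $G_i(x)\ip U{w^{\otimes k}}/\sqrt{k!}$ has norm at most $\|G_i\|$ in $\cF$. Apply \eqref{eq.dual} to it and take the supremum over $U$. As $NL^2\gtrsim1$, we get
\begin{equation}\label{eq.A}
\|A_{i,k}\|\le\|G_i\|\,L+\E G_i(\Zh)\,\frac{\|\E\Zt^{\otimes k}\|}{\sqrt{k!}}\lesssim\sqrt N\,L\,\big(e^{-i/2}+e^{-k}\big).
\end{equation}

Suppose $\lfloor|W|^2\rfloor=i$ and $\lfloor|W'|^2\rfloor=j$. Then $|X|^2\le M^2-i$ and $|X'|^2\le M^2-j$, so
\[
e^{2\ip X{X'}}\le e^{|X|^2+|X'|^2}\le G_i(X)G_j(X').
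\]
Also $t=\ip W{W'}\le(i+j)/2+1$. Let $k$ be the largest even integer not exceeding $\max(t,0)$. Stirling's bound gives $t^k/k!\ge e^{k-1}/\sqrt{k+1}$, whence
\[
e^{2t}\le e^{2k+4}\le e^5\sqrt{k+1}\;e^k\,t^k/k!\,.
\]
The products $G_i(X)G_j(X')\ip W{W'}^k$ with $k$ even are always nonnegative. We may therefore sum over all possible $i,j,k$ and take expectations:
\[
\E_Pe^{2\ip Y{Y'}}\lesssim\sum_{0\le i,j\le M^2}\ \sum_{\substack{k\text{ even}\\0\le k\le(i+j)/2+1}}e^k\,\ip{A_{i,k}}{A_{j,k}} .
\]
In this range $e^k(e^{-i/2}+e^{-k})(e^{-j/2}+e^{-k})\le e+3$. By \eqref{eq.A}, each of the $O(M^6)$ terms is $\lesssim NL^2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BLY} K.~Balasubramanian, T.~Li and M.~Yuan. On the optimality of kernel-embedding based goodness-of-fit tests. \emph{J. Mach. Learn. Res.} 22, 2021. arXiv:1709.08148.

\bibitem{FM} G.~E. Fasshauer and M.~J. McCourt. Stable evaluation of Gaussian radial basis function interpolants. \emph{SIAM J. Sci. Comput.} 34, 2012.

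\bibitem{FL} G.~Fazekas and V.~I. Levenshtein. On upper bounds for code distance and covering radius of designs in polynomial metric spaces. \emph{J. Combin. Theory Ser. A} 70, 1995.

\bibitem{HSL} O.~Hagrass, B.~K. Sriperumbudur and B.~Li. Spectral regularized kernel goodness-of-fit tests. arXiv:2308.04561, 2023.

\bibitem{KOG} T.~Karvonen, C.~J. Oates and M.~Girolami. Integration in reproducing kernel Hilbert spaces of Gaussian kernels. \emph{Math. Comp.} 90, 2021. arXiv:2004.12654.

\bibitem{KS} T.~Karvonen and S.~S\"arkk\"a. Gaussian kernel quadrature at scaled Gauss--Hermite nodes. \emph{BIT Numer. Math.} 59, 2019.

\bibitem{KC14} J.~Kellner and A.~Celisse. New normality test in high dimension with kernel methods. arXiv:1404.3188, 2014.

\bibitem{KC19} J.~Kellner and A.~Celisse. A one-sample test for normality with kernel methods. \emph{Bernoulli} 25, 2019. arXiv:1507.02904.

\bibitem{MN} N.~Makigusa and K.~Naito. Asymptotics and practical aspects of testing normality with kernel methods. arXiv:1902.03241, 2019.

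\bibitem{DLMF} \emph{NIST Digital Library of Mathematical Functions}. \texttt{https://dlmf.nist.gov}.

\bibitem{PW} Y.~Polyanskiy and Y.~Wu. Note on approximating the Laplace transform of a Gaussian on a complex disk. arXiv:2008.13372, 2020.

\bibitem{Se} R.~J. Serfling. \emph{Approximation Theorems of Mathematical Statistics}. Wiley, 1980.

\bibitem{Sz} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th edition. American Mathematical Society, 1975.

\bibitem{Yu} V.~A. Yudin. The minimum of potential energy of a system of point charges. \emph{Discrete Math. Appl.} 3, 1993.

\bibitem{ZCYC} S.~Zhu, B.~Chen, P.~Yang and Z.~Chen. Universal hypothesis testing with kernels: asymptotically optimal tests for goodness of fit. \emph{AISTATS}, 2019. arXiv:1802.07581.

\end{thebibliography}
\end{document}
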